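\documentclass[11pt,paper=a4,DIV=12,abstract=true]{scrartcl}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\setkomafont{disposition}{\normalfont\bfseries}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
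\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{{\Large On the Optimal Rate of Convex Stratification\\ for Derivative Pricing}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stratified sampling prices a derivative by cutting the space of Brownian paths into strata and simulating within each of them.
The usual strata are convex: they are boxes in Gaussian factors, Voronoi cells, or leaves of a decision tree.
Much work has gone into choosing or learning them, but it has not been known how small the best choice can make the variance.
We determine its exact order for Lipschitz payoffs of smooth diffusions, under a non-degeneracy condition on a Lie bracket.
With $K$ convex strata, the least residual variance is of order $(\log\log K/\log K)^2$ when the noise is non-commutative, as in stochastic-volatility models.
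For commutative noise it is of order $(\log K)^{-2k-2}$, where $k\geq1$ is a bracket index; for the Black--Scholes Asian call this is $(\log K)^{-4}$.
These rates are attained by decision trees, and they are strictly faster than those of every product stratification by Gaussian factors.
The lower bound holds for each individual payoff and every allocation of the samples.
It persists when each stratum receives its own deterministic change of drift and its own linear control variate.
\end{abstract}

\noindent\textbf{MSC 2020.} Primary 65C05; Secondary 91G60, 60H07, 52A27

\smallskip
\noindent\textbf{JEL classification.} C15; C63; G13

\section{Introduction}

The price of a derivative in a diffusion model is an expectation $\E[G]$, where the discounted payoff $G$ is a functional of the driving Brownian motion $W$.
An average over $N$ independent paths estimates it with variance $\Var(G)/N$.
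Stratified sampling divides the path space into $K\leq N$ strata and samples each of them separately.
Under proportional allocation, this replaces $\Var(G)$ by the mean variance within a stratum, which we call the residual variance.
The level sets of $G$ would be ideal strata, but their probabilities are as hard to find as the price.
Strata are therefore usually cut out by linear functionals of the path.

\citet{ghs99} use slabs whose directions come from an expansion of the payoff, \citet{etore11} adapt the directions during the simulation, and \citet{jourdain11} allow non-orthogonal directions.
\citet{corlay15} use the Voronoi cells of a functional quantiser, and \citet{chopin25} use the leaves of a decision tree.
Most recently, \citet{ac26} learn Gaussian factors $\int_0^1f^\top\mathrm dW$ with neural integrands and prove that such factors come arbitrarily close to the best Gaussian factors of the same dimension.
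In Gaussian coordinates, all of these strata are convex.

The criterion of \citet{ac26} refers to infinitely fine strata, whereas their experiments fix $K=4096$.
For their autocallable, a third learned factor raises the explained variance from $66\%$ to $70\%$, yet the variance-reduction factor falls from $2.870$ to $2.847$.
The scarce resource is thus the number of strata.
This raises the question that we study: for a given payoff, how small can the residual variance be made with $K$ convex strata, if their directions and shapes may be chosen freely?

Earlier results leave a wide gap.
Functional quantisation gives residual variance $O(1/\log K)$ for Lipschitz functionals of the Brownian path \citep{corlay15}.
The lower bounds of \citet{creutzig09} concern the worst case over a ball of Lipschitz functionals, and so do not apply to a given contract.
\citet{clark80} and \citet{dickinson07} show that $q$ increments, respectively $q$ linear functionals, of $W$ leave a variance of order at least $1/q$ in the second iterated integral.
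This restricts product strata, for which $q\leq\log_2K$.
A tree with $K$ leaves, however, may use $K-1$ different functionals, so these bounds do not exclude polynomial decay in $K$.
Polynomial decay does occur in a finite dimension $M$, where \citet{davydov12} found the optimal approximation order $K^{-2/(M+1)}$ for convex partitions.
In continuous time it would improve the exponent in the Monte Carlo rate.

We show that this does not happen, and that product strata are nevertheless suboptimal.
For $L\geq2$, put
\begin{equation}\label{eq:rate}
\rho_0(L)\coloneqq\frac{\log L}{L},\qquad \rho_k(L)\coloneqq\frac1{L^{k+1}}\quad(k\geq1).
\end{equation}
The relevant index $k$ is read off from the Lie brackets of the model, and $k=0$ corresponds to non-commutative noise.
Our contributions are as follows.
\begin{enumerate}[label=\Roman*.]
\item We construct decision trees with $K$ leaves and residual variance $O(\rho_k(\log K)^2)$, simultaneously for all Lipschitz payoffs with given observation dates.
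For payoffs as in II, this improves on every product stratification by Gaussian factors by a factor of order $\log K/(\log\log K)^2$ if $k=0$, and $\log K$ if $k\geq1$.
\item We prove the matching lower bound, including the iterated logarithm, for all convex strata and every payoff that is sensitive to the first non-vanishing bracket (Theorem~\ref{thm:main}).
The best variance attainable with $N$ paths is therefore of exact order $N^{-1}\rho_k(\log N)^2$.
\item We show that this order cannot be improved by optimal allocation, by importance sampling with deterministic drifts, as in \citet{ghs99} and \citet{ars25}, or by linear control variates, even if all three are tuned separately in every stratum (Corollary~\ref{cor:estimator}).
The bound applies to the Wishart autocallable of \citet{ac26}.
\end{enumerate}

Several ingredients have precedents.
The upper bound approximates an ellipsoid by a random polytope.
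This construction is due to \citet{nazarov03}, and \citet{dns24} showed that $\exp(\Theta(\sqrt M))$ facets are necessary and sufficient to approximate a ball in $\R^M$ in Gaussian measure.
We combine it with the bit allocation of product quantisation \citep{luschgy02} and with slicing along local gradients \citep{davydov12}.
The lower bound contracts each stratum towards its barycentre, which is related to the dilation argument that \citet{dns24} use for a single convex set.
The brackets are those of the second-order conditions in optimal control \citep{krener77}, whose role in the spectrum of the second variation was studied by \citet{agrachev19}.

Section~\ref{sec:setting} formulates the problem.
Section~\ref{sec:approx} proves an approximation theorem and an anti-concentration inequality for general Wiener functionals, and Section~\ref{sec:diffusion} derives the optimal rate for diffusions.
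Section~\ref{sec:applications} treats specific contracts, and Section~\ref{sec:conclusion} concludes.

\section{Optimal convex stratification}\label{sec:setting}

Let $W$ be the coordinate process on $\Omega=C([0,1];\R^d)$ under Wiener measure $\Prob$.
We write $\Lambda^2\coloneqq L^2([0,1];\R^d)$ and $\cI(u)\coloneqq\int_0^1u^\top\mathrm dW$ for the Wiener integral of $u\in\Lambda^2$.
The Malliavin derivative $D$ and the spaces $\mathbb D^{r,2}$ are as in \citet{nualart06}.
We denote the norm of $L^p(\Prob)$ by $\norm{\cdot}_p$, the Euclidean and Hilbert--Schmidt norms by $\abs{\cdot}$, and the trace norm by $\abs{\cdot}_*$.
Constants $C$ may change from line to line, but never depend on the resolution parameters $j$, $K$, $L$ and $N$.
The notation $a\asymp b$ means that $a/b$ is eventually bounded above and below by positive constants.

A \emph{convex stratification} is a finite family $\cS=\{S_1,\ldots,S_K\}$ of disjoint convex Borel subsets of $\Omega$ whose union has probability one.
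Strata of probability zero are discarded.
A \emph{tree stratification} is obtained from $\Omega$ by repeatedly splitting one stratum according to an inequality $\cI(u)\geq c$.
Such stratifications are convex, since every $\cI(u)$ has a version that is linear on a Borel subspace of probability one.

For $G\in L^2(\Prob)$, put $p_i\coloneqq\Prob(S_i)$ and $\sigma_i^2\coloneqq\Var(G\mid S_i)$.
The stratified estimator with $n_i\geq1$ independent draws from $S_i$ has variance $\sum_ip_i^2\sigma_i^2/n_i$.
With $N=\sum_in_i$, this equals $N^{-1}\sum_ip_i\sigma_i^2$ under proportional allocation, and by the Cauchy--Schwarz inequality it is at least $N^{-1}(\sum_ip_i\sigma_i)^2$ under every allocation.
We therefore study
\begin{equation*}
v_K(G)\coloneqq\inf_{\cS}\sum_ip_i\sigma_i^2,\qquad s_K(G)\coloneqq\inf_{\cS}\sum_ip_i\sigma_i,
\end{equation*}
where the infima run over all convex stratifications with at most $K$ strata.

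Our lower bounds hold for a larger class of approximations.
For $L\geq1$, let $\cF_L$ consist of the random variables $f$ for which there is a convex stratification with at most $e^L$ strata such that, on each stratum, $f$ is a Borel function of at most $L$ Wiener integrals.
These integrals may differ from one stratum to another.
With $e_L(G)\coloneqq\inf_{f\in\cF_L}\E\abs{G-f}$, we have
\begin{equation}\label{eq:chain}
e_{\log K}(G)\leq s_K(G)\leq v_K(G)^{1/2},\qquad K\geq3.
\end{equation}

The model is the Stratonovich equation
\begin{equation*}
\mathrm dX_t=V_0(X_t)\,\mathrm dt+\sum_{a=1}^dV_a(X_t)\circ\mathrm dW^a_t,\qquad X_0=x_0\in\R^n.
\end{equation*}
We regard vector fields as first-order differential operators, write $[V,U]\coloneqq VU-UV$, and set $U_{b,0}\coloneqq V_b$ and $U_{b,l+1}\coloneqq[V_0,U_{b,l}]$.

\begin{assumption}\label{ass:model}
The fields $V_0,\ldots,V_d$ are smooth, and all derivatives of order at least one of $V_1,\ldots,V_d$ and of the It\^o drift are bounded.
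The integer $k\geq0$ is such that
\begin{equation}\label{eq:commute}
[V_a,U_{b,l}]=0\qquad\text{for }1\leq a,b\leq d\text{ and }0\leq l<k.
\end{equation}
\end{assumption}

Condition \eqref{eq:commute} is empty for $k=0$, and for $k=1$ it says that the noise is commutative.
We write $\Gamma_{ab}\coloneqq[V_a,U_{b,k}]$ for the next brackets.

Fix dates $0=T_0<T_1<\cdots<T_\ell=1$, put $\bX\coloneqq(X_{T_1},\ldots,X_{T_\ell})$, and let $G=\varphi(\bX)\in L^2(\Prob)$ with $\varphi$ Borel measurable.
Running averages and time dependence are included by enlarging the state, and other horizons by rescaling time.
Let $O$ be the largest open set on which $\varphi$ is continuously differentiable, and let $J_t\coloneqq\partial X_t/\partial x_0$.
On $\{\bX\in O\}$, define the $d\times d$ matrices $A_t$ by
\begin{equation}\label{eq:A}
A_t^{ab}\coloneqq\sum_{i:\,T_i>t}\nabla_i\varphi(\bX)^\top J_{T_i}J_t^{-1}\Gamma_{ab}(X_t),\qquad t\in[0,1).
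\end{equation}
Thus $A_t^{ab}$ is the pathwise sensitivity of the payoff to a displacement of $X_t$ in the direction $\Gamma_{ab}$.
Our non-degeneracy condition is $\Prob(\Omega_G)>0$, where
\begin{equation*}
\Omega_G\coloneqq\{\bX\in O\text{ and }A_t\neq0\text{ for some }t\in[0,1)\}.
\end{equation*}

\begin{remark}
The matrix $J_1J_t^{-1}$ is invertible.
Hence, if $\Gamma_{ab}(X_t)\neq0$ with positive probability for some $a$, $b$ and $t<1$, then at least one coordinate of $X_1$ satisfies the non-degeneracy condition.
\end{remark}

\section{Approximation on convex strata}\label{sec:approx}

The gain over product strata comes from the following fact.
The largest of $2^m$ random projections determines a quadratic form with relative error $1/m$, whatever the dimension.
The variance estimate in the proof uses the hazard-rate method for order statistics; see \citet{boucheron12}.

\begin{lemma}\label{lem:max}
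Let $z$ be a random vector in $\R^M$ with $\E\abs z^4<\infty$, let $T$ be a positive semidefinite matrix, and let $m\in\mathbb N$.
There are $w_1,\ldots,w_{2^m}\in\R^M$ such that, with an absolute constant $C$,
\begin{equation*}
\norm[\Big]{z^\top Tz-\max_i(w_i^\top z)^2}_2\leq\frac Cm\norm{z^\top Tz}_2.
\end{equation*}
\end{lemma}

\begin{proof}
Let $Y$ be the maximum of $2^m$ independent $\chi^2_1$ variables.
The standard lower bound for Gaussian maxima gives $\E Y\geq m/C$.
By Mills' inequality, the $\chi_1^2$ distribution has hazard rate at least $1/2$, so it is the image of the standard exponential distribution under an increasing $2$-Lipschitz map.
The maximum of $2^m$ independent standard exponential variables has variance $\sum_{i\leq2^m}i^{-2}$.
Hence $\Var(Y)\leq2\pi^2/3$.

Take $w_i=T^{1/2}g_i/\sqrt{\E Y}$, where the $g_i$ are independent standard normal vectors, independent of $z$.
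Given $z$, the variable $\max_i(w_i^\top z)^2$ is distributed as $(z^\top Tz)Y/\E Y$.
The mean square error, averaged over the $g_i$, is therefore $\norm{z^\top Tz}_2^2\Var(Y)/(\E Y)^2$, and some realisation of the $g_i$ does at least as well.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $H_0\subseteq H_1\subseteq\cdots$ be subspaces of $\Lambda^2$ with $\dim H_j\leq C2^j$, and let $Q_j$ be the orthogonal projection onto $H_j^\perp$.
Let $k\geq0$ be an integer, and suppose that $F\in\mathbb D^{3,2}\cap L^4(\Prob)$ satisfies, for all $j\geq0$,
\begin{equation}\label{eq:decay}
\norm{Q_jDF}_2+\norm{Q_j^{\otimes2}D^2F}_2\leq C2^{-j(k+1/2)},\qquad
\norm{Q_j^{\otimes3}D^3F}_2\leq C2^{-j(k+1)}.
\end{equation}
Then, for every $K\geq8$, there is a tree stratification $\cS$ with at most $K$ strata such that
\begin{equation*}
\norm{F-\E[F\mid\sigma(\cS)]}_2\leq C\rho_k(\log K).
\end{equation*}
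\end{theorem}

\begin{proof}
Fix $j\geq1$, and put $m\coloneqq2^j$ and $\theta_j\coloneqq\sum_{i=j}^{2j}2^{-ik}$.
Then
\begin{equation}\label{eq:theta}
\theta_j\geq2^{-jk},\qquad 2^{-j}\theta_j\asymp\rho_k(2^j).
\end{equation}
We construct a tree with at most $e^{Cm}$ leaves and a variable $f$, constant on each leaf, with $\norm{F-f}_2\leq C\theta_j/m$.
The theorem follows by taking the largest $j$ with $e^{Cm}\leq K$, and the trivial stratification if there is no such $j$.

\emph{Step 1: finitely many coordinates.}
Put $H_{-1}\coloneqq\{0\}$, and choose an orthonormal basis of $H_{2j}$ consisting of bases of the spaces $H_i\ominus H_{i-1}$.
We call $i$ the level of the corresponding basis vectors.
Let $\xi$ be the standard normal vector of their Wiener integrals, and write $g(\xi)=\E[F\mid\xi]$.
The Gaussian Poincar\'e inequality, applied conditionally on $\xi$, gives
\begin{equation*}
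\norm{F-g(\xi)}_2\leq\norm{Q_{2j}DF}_2\leq Cm^{-2k-1}\leq Cm^{-k-1}.
\end{equation*}
From now on, $Q_i$ denotes the matrix that deletes the coordinates of level at most $i$, so that $Q_{-1}$ is the identity and $Q_{2j}=0$.
The tensor $\nabla^rg(\xi)$ is the conditional expectation of the projection of $D^rF$ onto $H_{2j}^{\otimes r}$.
By Jensen's inequality, $\nabla^2g(\xi)$ and $\nabla^3g(\xi)$ satisfy the bounds \eqref{eq:decay} at all levels $-1,\ldots,2j$.

\emph{Step 2: boxes.}
Put $\delta_i\coloneqq\min\{1,2^{-(k+2)(j-i)}\}$.
For each coordinate of level $i<j$, divide $[-1/\delta_i,1/\delta_i]$ into intervals of length $\delta_i$ and add the two remaining half-lines.
Leave the other coordinates undivided.
The resulting boxes form a tree stratification, and the logarithm of their number is at most $C\sum_{i<j}2^i(j-i)\leq Cm$.

Given a box $B$, the coordinates of $\xi$ are independent and log-concave.
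A coordinate of level $i$ has variance at most $2\delta_i^2$ and fourth central moment at most $C\delta_i^4$.
On the half-lines this holds because the overshoot is stochastically dominated by an exponential variable with mean $\delta_i$.
The Poincar\'e constant of a log-concave distribution on $\R$ is at most twelve times its variance \citep{bobkov99}.
Let $\Delta$ be the diagonal matrix with entry $\delta_i$ at level $i$, and write $\E_B\coloneqq\E[\,\cdot\mid\xi\in B]$.
Tensorisation gives $\E_B[h^2]\leq24\,\E_B\abs{\Delta\nabla h}^2$ for Sobolev functions $h$ with $\E_Bh=0$.

Let $\pi_B$ be the quadratic polynomial for which $g-\pi_B$ and its first two derivatives have mean zero on $B$.
Three applications of the last inequality yield
\begin{equation}\label{eq:third}
\E_B[(g-\pi_B)^2]\leq24^3\,\E_B\abs{\Delta^{\otimes3}\nabla^3g}^2.
\end{equation}
With $z\coloneqq\Delta^{-1}(\xi-\E_B\xi)$ and $T_B\coloneqq\frac12\E_B[\Delta\nabla^2g\,\Delta]$, we can write $\pi_B(\xi)=Z_0+z^\top T_Bz$, where $Z_0$ is affine in $\xi$ on each box.

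The matrix $\Delta$ is a convex combination $\sum_{i=0}^ja_iQ_{i-1}$ with $0\leq a_i\leq\delta_i$.
Expand $\Delta^{\otimes r}$ accordingly, and bound each term by means of its smallest index.
For every tensor $T$ of order $r$, this gives
\begin{equation}\label{eq:convexcomb}
\abs{\Delta^{\otimes r}T}\leq r\sum_{i=0}^j\delta_i\abs{Q_{i-1}^{\otimes r}T},
\end{equation}
and for $r=2$ the same inequality holds in the trace norm.
In particular,
\begin{equation}\label{eq:cubic}
\norm{\Delta^{\otimes3}\nabla^3g(\xi)}_2\leq C\sum_{i=0}^j2^{-(k+2)(j-i)}2^{-i(k+1)}\leq Cm^{-k-1}.
\end{equation}
For a matrix $T$, the difference $Q_{l-1}TQ_{l-1}-Q_lTQ_l$ has rank at most $C2^l$ and Hilbert--Schmidt norm at most $\abs{Q_{l-1}TQ_{l-1}}$.
Telescoping gives
\begin{equation*}
\abs{Q_{i-1}TQ_{i-1}}_*\leq C\sum_{l=i}^{2j}2^{l/2}\abs{Q_{l-1}TQ_{l-1}}.
\end{equation*}
We apply this to $T=\nabla^2g(\xi)$ and use \eqref{eq:decay}, \eqref{eq:convexcomb} and Jensen's inequality to obtain
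\begin{equation}\label{eq:trace}
\Bigl(\sum_B\Prob(\xi\in B)\abs{T_B}_*^2\Bigr)^{1/2}\leq C\sum_{i=0}^j\delta_i\sum_{l=i}^{2j}2^{-lk}\leq C\theta_j.
\end{equation}

\emph{Step 3: the quadratic term.}
Split $T_B=T_B^+-T_B^-$ into its positive and negative parts.
On $B$, the coordinates of $z$ are independent and centred with bounded fourth moments, so $\E_B(w^\top z)^4\leq C$ for every unit vector $w$.
Diagonalising $T_B^\pm$ and using Minkowski's inequality gives $\E_B(z^\top T_B^\pm z)^2\leq C(\tr T_B^\pm)^2$.
Apply Lemma~\ref{lem:max} to $T_B^+$ and $T_B^-$ on each box, and call the resulting maxima $Z_+$ and $Z_-$.
Step~1 and \eqref{eq:third}, \eqref{eq:cubic} and \eqref{eq:trace} show that
\begin{equation*}
\norm{F-(Z_0+Z_+-Z_-)}_2\leq C\theta_j/m,\qquad \norm{Z_0}_2+\norm{Z_+}_2+\norm{Z_-}_2\leq Cj.
\end{equation*}

\emph{Step 4: rounding.}
On a box, $Z_+\geq t$ holds if and only if one of $2^{m+1}$ affine inequalities $\pm w_i^\top z\geq\sqrt t$ holds.
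Test these inequalities one after another for the levels $t\in2^{-m}\mathbb Z\cap[0,4^m]$, in decreasing order of $t$, and stop at the first success.
This is a tree with at most $e^{Cm}$ leaves.
Refine it in the same way for $Z_-$, and then split according to the position of $Z_0$ in $2^{-m}\mathbb Z\cap[-4^m,4^m]$.
The complete tree has at most $e^{Cm}$ leaves.

Unless one of $\abs{Z_0},Z_+,Z_-$ exceeds $4^m$, the leaf determines $Z_0+Z_+-Z_-$ up to an error of $3\cdot2^{-m}$.
The exceptional event has probability at most $Cj^216^{-m}$.
Let $f$ be the rounded value truncated to $[-2^m,2^m]$, and let $\bar F$ be the same truncation of $F$.
Then $\norm{F-\bar F}_2\leq2^{-m}\norm F_4^2$ and
\begin{equation*}
\norm{\bar F-f}_2\leq C\theta_j/m+3\cdot2^{-m}+C2^mj4^{-m}\leq C\theta_j/m.\qedhere
\end{equation*}
\end{proof}

We turn to the obstruction.
A convex stratum is mapped into itself by a contraction towards its barycentre.
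Most barycentres lie close to the origin, so the contraction is nearly radial, and a functional with a large radial derivative cannot be nearly constant on the strata.

To state this precisely, let $\cE\subset\Lambda^2$ have the orthonormal basis $e_1,\ldots,e_M$.
For $F\in\mathbb D^{1,2}$, put
\begin{equation*}
\xi\coloneqq(\cI(e_i))_{i\leq M},\qquad D_\cE F\coloneqq(\langle DF,e_i\rangle)_{i\leq M},\qquad R_\cE F\coloneqq\xi^\top D_\cE F.
\end{equation*}

\begin{theorem}\label{thm:anti}
Let $F\in\mathbb D^{1,2}$, $L\geq1$, $f\in\cF_L$ and $\eta>0$.
Let $\chi$ be measurable with respect to $\sigma(\cI(u):u\in\cE^\perp)$, with $\abs\chi\leq1$.
Then
\begin{equation}\label{eq:anti}
\abs[\big]{\E[\chi\,\one_{\{\abs{F-f}\leq\eta\}}R_\cE F]}\leq2\eta\bigl(\sqrt M+9L\bigr)+\sqrt{8L}\,\norm{D_\cE F}_2.
\end{equation}
If $f$ can be represented with a single stratum, the term $9L$ may be omitted.
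\end{theorem}

\begin{proof}
Write $W=W^\perp+\sum_i\xi_i\int_0^\cdot e_i(t)\,\mathrm dt$, where $W^\perp$ is independent of $\xi$.
Given $W^\perp$, the variable $\chi$ is constant, the strata have convex sections in $\R^M$, and Wiener integrals are affine in $\xi$.
Moreover, $F$ is almost surely a Sobolev function $g(\xi)$ with gradient $D_\cE F$.
By Jensen's inequality, it suffices to treat the following finite-dimensional situation, with $\chi=1$.
The convex sets $S_1,\ldots,S_K$, with $K\leq e^L$, partition $\R^M$ up to a null set, and on $S_i$ the variable $f$ is a function of $P_i\xi$, where $P_i$ is an orthogonal projection of rank at most $L$.

\emph{Step 1: one convex set.}
Let $S\subseteq\R^r$ be convex with positive standard Gaussian measure $\gamma(S)$, and let $b$ be the mean of $\gamma(\,\cdot\mid S)$.
Then $b\in S$, so $\Theta_t(z)\coloneqq z-t(z-b)$ maps $S$ into itself for $0\leq t<1$.
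If $\phi$ is the density of $\gamma$ and $\psi\geq0$ is smooth and bounded with bounded gradient, then
\begin{equation*}
(1-t)^r\int_S\psi(\Theta_tz)\phi(\Theta_tz)\,\mathrm dz=\int_{\Theta_tS}\psi\,\mathrm d\gamma\leq\int_S\psi\,\mathrm d\gamma.
\end{equation*}
Differentiating at $t=0$ gives
\begin{equation}\label{eq:onesided}
\int_S(z-b)^\top\nabla\psi\,\mathrm d\gamma\geq\int_S\psi\,\Xi\,\mathrm d\gamma,\qquad\Xi\coloneqq z^\top(z-b)-r.
\end{equation}
Smoothing with the Ornstein--Uhlenbeck semigroup extends \eqref{eq:onesided} to bounded nonnegative $\psi\in W^{1,2}(\gamma)$.
If $0\leq\psi\leq2\eta$, we may apply it to both $\psi$ and $2\eta-\psi$, and obtain
\begin{equation}\label{eq:twosided}
\abs[\Big]{\int_S(z-b)^\top\nabla\psi\,\mathrm d\gamma}\leq2\eta\int_S\Xi^-\,\mathrm d\gamma.
\end{equation}

\emph{Step 2: fibres.}
Let $\iota$ be the index of the stratum containing $\xi$, and put $y\coloneqq P_\iota\xi$ and $z\coloneqq\xi-y$.
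Given $(\iota,y)$, the variable $f$ is constant, and $z$ is standard normal on $\ker P_\iota$, conditioned to lie in the convex set $\{z:y+z\in S_\iota\}$.
Let $p$ be the Gaussian measure of this set and $b$ its barycentre.
Apply \eqref{eq:twosided} on this fibre, with $\psi$ equal to $\eta$ plus the truncation of $g-f$ to $[-\eta,\eta]$.
After integration over $(\iota,y)$, we have
\begin{equation}\label{eq:fibres}
\abs[\big]{\E[\one_{\{\abs{g-f}\leq\eta\}}(z-b)^\top\nabla g]}\leq2\eta\,\E\Xi^-,\qquad\Xi=z^\top(z-b)-\dim\ker P_\iota.
\end{equation}

\emph{Step 3: the barycentres.}
Each stratum contributes at most one to $\E[1/p]$, so $\E\log(1/p)\leq\log K\leq L$.
By Jensen's inequality,
\begin{equation*}
e^{\abs b^2}\leq\E[e^{b^\top z}\mid\iota,y]\leq\frac{e^{\abs b^2/2}}p,\qquad
\exp\bigl(\E[(b^\top z)^+\mid\iota,y]\bigr)\leq\frac{2e^{\abs b^2/2}}p.
\end{equation*}
Hence $\E\abs b^2\leq2L$ and $\E(b^\top z)^+\leq3L$.
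Also, $\E e^{\abs y^2/4}\leq\sum_i\E e^{\abs{P_i\xi}^2/4}\leq e^L2^{L/2}$, which gives $\E\abs y^2\leq6L$.
Since $\Xi\geq(\abs\xi^2-M)-\abs y^2-b^\top z$ and $\E(\abs\xi^2-M)^-\leq\sqrt{M/2}$, we conclude that $\E\Xi^-\leq\sqrt M+9L$.

Finally, $\xi-(z-b)=y+b$, and $\E\abs{y+b}^2\leq8L$ because $y$ and $b$ are orthogonal.
Thus \eqref{eq:anti} follows from \eqref{eq:fibres} and the Cauchy--Schwarz inequality.
With a single stratum, $b=0$ and $\Xi$ is a centred chi-square variable with at most $M$ degrees of freedom, so $\E\Xi^-\leq\sqrt M$.
\end{proof}

\begin{example}\label{ex:chi}
Let $G=\abs\xi^2$, fix $0<\varepsilon\leq1/10$, and suppose that the residual variance is to be at most $\varepsilon^2\Var(G)=2\varepsilon^2M$.
Conditioning on $q$ linear functionals of $\xi$ leaves variance at least $2(M-q)$, so a product stratification needs at least $2^{(1-\varepsilon^2)M}$ strata.
Lemma~\ref{lem:max}, with $m$ of order $\sqrt M/\varepsilon$ and rounding as in Step~4 above, needs only $\exp(C\sqrt M/\varepsilon)$ strata.
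This order is optimal as $M\to\infty$.
Indeed, for $\eta=2\varepsilon\sqrt{2M}$ and $f$ the stratum mean, the event in \eqref{eq:anti} has probability at least $3/4$.
Since $R_\cE G=2\abs\xi^2$ and $\norm{D_\cE G}_2=2\sqrt M$, the inequality forces $L\geq\sqrt M/(C\varepsilon)$.
\end{example}

\section{The optimal rate in diffusion models}\label{sec:diffusion}

Unless stated otherwise, Assumption~\ref{ass:model} is in force in this section.
Let $\cT_j$ be the partition of $[0,1)$ obtained by dividing each $[T_{i-1},T_i)$ into $2^j$ equal intervals.
Let $H_j\subset\Lambda^2$ consist of the functions that are polynomials of degree at most $k$ on each interval of $\cT_j$.

A \emph{profile} is a unit vector $u\in\Lambda^2$ that is orthogonal to all $\R^d$-valued polynomials of degree at most $k$ and that, for some $i_0\geq1$, is such a polynomial on each dyadic interval of length $2^{-i_0}$.
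For $I=[t_0,t_0+h)$, put $u_I(t)\coloneqq h^{-1/2}u((t-t_0)/h)\one_I(t)$.
If $I\in\cT_i$, then $u_I$ is a unit vector in $H_{i+i_0}\ominus H_i$.
For $u\in\Lambda^2$ and a $d\times d$ matrix $A$, define
\begin{equation*}
c_u(A)\coloneqq\iint_{0<s<t<1}\frac{(t-s)^k}{k!}\,u(s)^\top Au(t)\,\mathrm ds\,\mathrm dt.
\end{equation*}

\begin{lemma}\label{lem:derivatives}
Let $F$ be a coordinate of $\bX$, and let $A^F$ be the process \eqref{eq:A} for the payoff $F$.
Then $F$ satisfies the hypotheses of Theorem~\ref{thm:upper}.
Moreover, for every profile $u$ and every $I\in\bigcup_j\cT_j$ of length $h$,
\begin{equation}\label{eq:diagonal}
\norm[\Big]{\langle D^2F,u_I\otimes u_I\rangle-h^k\int_Ic_u(A^F_t)\,\mathrm dt}_2\leq Ch^{k+3/2}.
\end{equation}
\end{lemma}

\begin{proof}
We use the following standard facts \citep[Chapter~4]{kunita90}, \citep[Chapter~2]{nualart06}.
The equation generates a flow of smooth diffeomorphisms $\Phi_t$, with $X_t=\Phi_t(x_0)$.
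The process $X$, the inverse Jacobian $J^{-1}$ and all spatial derivatives of $\Phi_t$ at $x_0$ are Malliavin smooth, and they are bounded and $\frac12$-H\"older continuous in $t$ in every $L^p(\Prob)$, $p<\infty$.
For a smooth vector field $U$, the pull-back $\widehat U(t)\coloneqq(\nabla\Phi_t)^{-1}U\circ\Phi_t$ satisfies
\begin{equation}\label{eq:pullback}
\mathrm d\widehat U(t)=\widehat{[V_0,U]}(t)\,\mathrm dt+\sum_a\widehat{[V_a,U]}(t)\circ\mathrm dW_t^a,
\end{equation}
and $D_t^a\Phi_T=\widehat V_a(t)\Phi_T$ for $t<T$, where vector fields act on the initial point.

Write $O(\varepsilon)$ for a random differential operator such that every spatial derivative of its coefficients at $x_0$ has $L^p$-norm at most $C\varepsilon$, for each $p<\infty$ and uniformly in the time parameters.
All brackets and their derivatives have polynomial growth, so their pull-backs satisfy $\widehat U(t)=O(1)$ and $\widehat U(t)-\widehat U(s)=O(\abs{t-s}^{1/2})$.
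By \eqref{eq:commute} and \eqref{eq:pullback}, the time derivative of $\widehat U_{b,l}$ is $\widehat U_{b,l+1}$ for $l<k$.
Taylor's formula therefore gives, for $s<t$,
\begin{equation}\label{eq:taylor}
\widehat V_b(t)=\sum_{l=0}^k\frac{(t-s)^l}{l!}\widehat U_{b,l}(s)+O\bigl((t-s)^{k+1/2}\bigr).
\end{equation}
Pull-backs preserve brackets, so a second use of \eqref{eq:commute} gives
\begin{equation}\label{eq:commutator}
[\widehat V_a(s),\widehat V_b(t)]=\frac{(t-s)^k}{k!}\widehat\Gamma_{ab}(s)+O\bigl((t-s)^{k+1/2}\bigr).
\end{equation}

Write $F=\Psi(x_0)$, where $\Psi$ is a coordinate of $\Phi_T$ and $T$ is one of the dates.
The symmetric kernel $D^rF$ vanishes if one of its time arguments exceeds $T$, and
\begin{equation}\label{eq:ordered}
D^{a_1}_{t_1}\cdots D^{a_r}_{t_r}F=\widehat V_{a_1}(t_1)\cdots\widehat V_{a_r}(t_r)\Psi(x_0),\qquad t_1<\cdots<t_r<T.
\end{equation}
This follows by induction on $r$.
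The function $\widehat V_{a_2}(t_2)\cdots\widehat V_{a_r}(t_r)\Psi$ has the form $\Psi'\circ\Phi_{t_2}$, where $\Psi'$ depends only on the increments of $W$ after $t_2$.
By the chain rule, $D_{t_1}^{a_1}$ acts on it as $\widehat V_{a_1}(t_1)$.

To prove \eqref{eq:decay}, put $h=2^{-j}$ and consider a cube $I_1\times\cdots\times I_r$ of intervals of $\cT_j$ contained in $[0,T)$.
The projection $Q_j^{\otimes r}$ acts separately on each cube, and it annihilates every function that is a polynomial of degree at most $k$ in one of the variables.
Group the variables according to their intervals, so that the operator in \eqref{eq:ordered} factorises over the groups.
By \eqref{eq:taylor}, a group with one variable is a polynomial of degree at most $k$, plus $O(h^{k+1/2})$.
In a larger group, \eqref{eq:commutator} allows us to put the factors in a fixed order at a cost $O(h^k)$, and we then apply \eqref{eq:taylor} to the first factor.
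Such a group is thus a polynomial of degree at most $k$ in one of its variables, plus $O(h^k)$.

On multiplying out, every term except the product of the remainders is annihilated.
The cubes with $r'$ groups have total volume at most $Ch^{r-r'}$.
For $r=1,2,3$, the quantity $\norm{Q_j^{\otimes r}D^rF}_2^2$ is therefore at most a constant times
\begin{equation*}
h^{2k+1},\qquad h^{4k+2}+h\cdot h^{2k},\qquad h^{6k+3}+h\cdot h^{4k+1}+h^2\cdot h^{2k},
\end{equation*}
respectively.
This proves \eqref{eq:decay}.

Now let $I$ have length $h$.
If $I$ lies after $T$, both terms in \eqref{eq:diagonal} vanish.
Otherwise, put $Y(t)\coloneqq\sum_au_I^a(t)\widehat V_a(t)$.
By \eqref{eq:ordered},
\begin{equation*}
\langle D^2F,u_I\otimes u_I\rangle=\Bigl(\int_IY(t)\,\mathrm dt\Bigr)^2\Psi(x_0)+\iint_{s<t}[Y(s),Y(t)]\Psi(x_0)\,\mathrm ds\,\mathrm dt.
\end{equation*}
Since $u_I$ is orthogonal to polynomials of degree at most $k$ and $\int\abs{u_I}\leq h^{1/2}$, \eqref{eq:taylor} shows that the first term has $L^2$-norm at most $Ch^{2k+2}$.
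We have $\widehat\Gamma_{ab}(s)\Psi(x_0)=(A_s^F)^{ab}$.
By \eqref{eq:commutator} and H\"older continuity, the second term differs from $h^{k+1}c_u(A^F_t)$ by at most $Ch^{k+3/2}$ in $L^2$, for every $t\in I$.
Averaging over $t\in I$ proves \eqref{eq:diagonal}.
\end{proof}

According to \eqref{eq:diagonal}, the profiles at scale $h$ contribute a term of order $h^k$ to the trace of $D^2F$.
Theorem~\ref{thm:anti} lets us use all scales between $1/L$ and $1/L^2$.
For $k=0$ they contribute equally, which produces the logarithm in $\rho_0$.

\begin{theorem}\label{thm:lower}
Let $f_L\in\cF_L$ and $0<\eta_L=o(\rho_k(L))$ as $L\to\infty$.
Then
\begin{equation*}
\Prob\bigl(\Omega_G\cap\{\abs{G-f_L}\leq\eta_L\}\bigr)\rightarrow0.
\end{equation*}
In particular, if $\Prob(\Omega_G)>0$, then $\liminf_{L\to\infty}e_L(G)/\rho_k(L)>0$.
For $k=0$, Assumption~\ref{ass:model} may be replaced by the requirement that $V_0,\ldots,V_d$ are smooth on an open set in which $X$ almost surely remains on $[0,1]$.
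\end{theorem}

\begin{proof}
Put $B_L\coloneqq\{\abs{G-f_L}\leq\eta_L\}$.
The class of events $B$ with $\Prob(B\cap B_L)\to0$ is closed under subsets and countable unions.

\emph{Step 1: localisation.}
The set $O$ is a countable union of open sets on each of which $\varphi$ agrees with a compactly supported $C^1$ function.
We may therefore assume that $\varphi$ is such a function.
In the situation of the last assertion, we likewise exhaust the state space by relatively compact open sets and replace the vector fields by compactly supported ones that agree with them there.
This changes neither $X$, $J$ nor $A$ on the event that $X$ stays in the set in question.
Since \eqref{eq:commute} is empty for $k=0$, the modified model satisfies Assumption~\ref{ass:model}.

\emph{Step 2: choice of a profile.}
The Jacobi identity gives
\begin{equation*}
[V_0,[U_{a,i},U_{b,l}]]=[U_{a,i+1},U_{b,l}]+[U_{a,i},U_{b,l+1}].
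\end{equation*}
By induction on $i$, \eqref{eq:commute} implies $[U_{a,i},U_{b,l}]=0$ for $i+l<k$, and then $[U_{a,i},U_{b,k-i}]=(-1)^i\Gamma_{ab}$.
Taking $i=k$ shows that $A_t^\top=(-1)^{k+1}A_t$.

Let $A\neq0$ be any matrix with this symmetry.
For $w\in C_c^\infty((0,1);\R^d)$, the derivative $u=w^{(k+1)}$ is orthogonal to polynomials of degree at most $k$, and $c_u(A)=\int_0^1w^\top Aw^{(k+1)}$.
The bilinear form $(w_1,w_2)\mapsto\int_0^1w_1^\top Aw_2^{(k+1)}$ is nonzero, and integration by parts shows that it is symmetric.
Hence $c_u(A)\neq0$ for some such $u$.
Profiles are dense among the unit vectors orthogonal to polynomials of degree at most $k$, so we may take $u$ from a fixed countable set of profiles.

Since $t\mapsto A_t$ is right-continuous, $\Omega_G$ is covered by countably many events $\{Z\neq0\}$, where
\begin{equation*}
Z\coloneqq\int_Ic_u(A_t)\,\mathrm dt,\qquad u\text{ a profile},\quad I\in\bigcup_j\cT_j.
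\end{equation*}
We fix $u$ and $I$, and prove that $\E[\abs Z\one_{B_L}]\to0$.

\emph{Step 3: the radial derivative.}
Fix $\kappa\geq1$, and let $j$ be the least integer with $2^j\geq\kappa L$.
The constants below do not depend on $\kappa$.
For large $L$ and $i\geq j$, the interval $I$ is a union of intervals of $\cT_i$ with a common length $h_i\asymp2^{-i}$.
With $i_0$ as in the definition of the profile, put $\mathcal N\coloneqq(j+i_0\mathbb Z)\cap[j,2j]$.
The vectors
\begin{equation*}
u_{I'},\qquad I'\in\cT_i,\quad I'\subseteq I,\quad i\in\mathcal N,
\end{equation*}
form an orthonormal basis $e_1,\ldots,e_M$ of a space $\cE\subseteq H_j^\perp$, with $M\leq C4^j$.
Put $\vartheta\coloneqq\sum_{i\in\mathcal N}h_i^k$, and note that $\vartheta\asymp\theta_j$.

For each coordinate $F$ of $\bX$, the $L^2$ identity for the Skorokhod integral and \eqref{eq:decay} give
\begin{equation*}
\norm[\Big]{R_\cE F-\sum_{i=1}^M\langle D^2F,e_i\otimes e_i\rangle}_2^2
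=\norm{D_\cE F}_2^2+\sum_{i,i'=1}^M\norm{\langle D^2F,e_i\otimes e_{i'}\rangle}_2^2\leq C2^{-j(2k+1)}.
\end{equation*}
By \eqref{eq:diagonal}, the sum on the left differs from $\vartheta\int_Ic_u(A_t^F)\,\mathrm dt$ by at most $C\sum_{i\in\mathcal N}h_i^{k+1/2}$ in $L^2$.
The quantities $D_\cE G$, $R_\cE G$ and $A$ are the linear combinations of $D_\cE F$, $R_\cE F$ and $A^F$ whose coefficients are the bounded partial derivatives of $\varphi$ at $\bX$.
Consequently,
\begin{equation}\label{eq:radial}
\norm{R_\cE G-\vartheta Z}_2+\norm{D_\cE G}_2\leq C2^{-j(k+1/2)}\leq C2^{-j/2}\vartheta.
\end{equation}

\emph{Step 4: conclusion.}
Let $Z_j$ be the conditional expectation of $Z$ given the Wiener integrals of $H_j$, and put $\chi\coloneqq\operatorname{sign}Z_j$.
Since $H_j\subseteq\cE^\perp$, this $\chi$ is admissible in Theorem~\ref{thm:anti}.
Dividing \eqref{eq:anti} by $\vartheta$, and using \eqref{eq:radial} and $\abs Z-\chi Z\leq2\abs{Z-Z_j}$, we obtain
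\begin{equation}\label{eq:final}
\E[\abs Z\one_{B_L}]\leq2\norm{Z-Z_j}_1+\frac{2\eta_L(\sqrt M+9L)}\vartheta+C\sqrt{L2^{-j}}.
\end{equation}
The first term tends to zero by martingale convergence.
By \eqref{eq:theta}, the second is at most $C\eta_L/\rho_k(2^j)$, which tends to zero for fixed $\kappa$.
The third is at most $C\kappa^{-1/2}$.
Letting $L\to\infty$ and then $\kappa\to\infty$ proves the first assertion.

The argument applies along any sequence $L\to\infty$.
If $\E\abs{G-f_L}=o(\rho_k(L))$ along such a sequence, Markov's inequality provides $\eta_L=o(\rho_k(L))$ with $\Prob(B_L)\to1$.
This forces $\Prob(\Omega_G)=0$, which proves the second assertion.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:model} hold.
For every $K\geq8$, there is a tree stratification $\cS$ with at most $K$ strata, depending only on the model and the dates, such that
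\begin{equation*}
\E\bigl[\Var(\varphi(\bX)\mid\sigma(\cS))\bigr]\leq C\operatorname{Lip}(\varphi)^2\rho_k(\log K)^2
\end{equation*}
for every Lipschitz function $\varphi$.
If $\varphi$ is Lipschitz and $G=\varphi(\bX)$ satisfies $\Prob(\Omega_G)>0$, then
\begin{equation*}
v_K(G)\asymp s_K(G)^2\asymp
\begin{cases}
(\log\log K/\log K)^2,&k=0,\\
(\log K)^{-2k-2},&k\geq1.
\end{cases}
\end{equation*}
\end{theorem}

\begin{proof}
It suffices to consider large $K$.
By Lemma~\ref{lem:derivatives}, we may apply Theorem~\ref{thm:upper} to each of the $n\ell$ coordinates of $\bX$, with $\lfloor K^{1/(n\ell)}\rfloor$ strata.
The common refinement $\cS$ is a tree stratification with at most $K$ strata, and $\widehat\bX\coloneqq\E[\bX\mid\sigma(\cS)]$ satisfies $\norm{\bX-\widehat\bX}_2\leq C\rho_k(\log K)$.
The residual variance is at most $\norm{\varphi(\bX)-\varphi(\widehat\bX)}_2^2$, which gives the upper bound.
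The lower bound follows from \eqref{eq:chain} and Theorem~\ref{thm:lower}.
\end{proof}

Stratification is often combined with other methods.
An \emph{enhanced} stratified estimator draws its samples in $S_i$ from $w_i\,\mathrm d\Prob(\,\cdot\mid S_i)$, for a density $w_i>0$, and estimates $\E[G\mid S_i]$ by $\E[c_i\mid S_i]$ plus the sample mean of $(G-c_i)/w_i$.
We require that $w_i$ and the integrable control variate $c_i$ are Borel functions of at most $C\log N$ Wiener integrals, which may depend on $i$.
This includes a separate deterministic drift and a separate linear control variate in every stratum.

\begin{corollary}\label{cor:estimator}
Let Assumption~\ref{ass:model} hold, let $\varphi$ be Lipschitz, and let $\Prob(\Omega_G)>0$.
The infimum of the variances of all stratified estimators with convex strata and at most $N$ samples is of exact order $N^{-1}\rho_k(\log N)^2$.
The same is true for enhanced estimators.
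The lower bound requires only $\Prob(\Omega_G)>0$ and the hypotheses of Theorem~\ref{thm:lower}.
\end{corollary}

\begin{proof}
For the upper bound, use Theorem~\ref{thm:main} with $K=\lfloor N/2\rfloor$ and $n_i=\lceil Np_i/2\rceil$.
Then $\sum_in_i\leq N$, and the variance is at most $2N^{-1}\sum_ip_i\sigma_i^2$.

For the lower bound, consider an enhanced estimator and put $\mu_i\coloneqq\E[G-c_i\mid S_i]$.
The standard deviation of one draw in $S_i$ is at least its mean absolute deviation, which equals $\E[\abs{G-c_i-\mu_iw_i}\mid S_i]$.
Let $f\coloneqq c_i+\mu_iw_i$ on $S_i$.
There are at most $N$ strata, so $f\in\cF_{C\log N}$.
By the Cauchy--Schwarz inequality, the variance is at least $N^{-1}(\E\abs{G-f})^2$, and Theorem~\ref{thm:lower} applies.
\end{proof}

\begin{remark}[Product strata]\label{rem:product}
For comparison, the same proof gives a bound of the type found by \citet{clark80} and \citet{dickinson07}.
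Suppose that $f_L$ is a function of $L$ Wiener integrals, and take $\mathcal N=\{j\}$ in Step~3.
Then $M\leq C2^j$, $\vartheta\asymp2^{-jk}$, and the term $9L$ may be dropped from \eqref{eq:final}.
The conclusion of Theorem~\ref{thm:lower} therefore holds for $\eta_L=o(L^{-k-1/2})$.
A product stratification with $K$ strata divides at most $\log_2K$ factors.
If $\Prob(\Omega_G)>0$, its residual variance is thus at least a constant times $(\log K)^{-2k-1}$ for large $K$, however the factors and the bins are chosen.
\end{remark}

\begin{remark}[Conditional distributions]
Theorem~\ref{thm:main} also determines how concentrated the conditional distributions of $G$ can be made.
If $G'$ is a conditionally independent copy of $G$ given $\sigma(\cS)$, then
\begin{equation*}
\int_\R\E\bigl[\Var(\one_{\{G>x\}}\mid\sigma(\cS))\bigr]\,\mathrm dx=\tfrac12\E\abs{G-G'}.
\end{equation*}
The right-hand side lies between $\frac12\norm{G-\E[G\mid\sigma(\cS)]}_1$ and $\norm{G-\E[G\mid\sigma(\cS)]}_1$.
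Under the hypotheses of Corollary~\ref{cor:estimator}, the least residual variance of the digital options on $G$, integrated over strikes, is therefore of exact order $\rho_k(\log K)$.
\end{remark}

\section{Applications to derivative pricing}\label{sec:applications}

We now verify the hypotheses for three contracts, and give a fourth for which the conclusion fails.
The variance-reduction factor is the variance of crude Monte Carlo divided by that of the stratified estimator with the same sample size $N$.

\subsection{Asian call in the Black--Scholes model}

Let $\mathrm dx_t=rx_t\,\mathrm dt+\sigma x_t\,\mathrm dW_t$ and $\mathrm dy_t=x_t\,\mathrm dt$, with $x_0,\sigma>0$ and $y_0=0$, and let $G=e^{-r}(y_1-c)^+$.
There is only one Brownian motion, so Assumption~\ref{ass:model} holds with $k=1$.
From $V_1=\sigma x\partial_x$ and $V_0=(r-\sigma^2/2)x\partial_x+x\partial_y$, we obtain $\Gamma_{11}=-\sigma^2x\partial_y$.
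Hence $A_t=-e^{-r}\sigma^2x_t\neq0$ on $\{y_1>c\}$, an event of positive probability.
The best variance-reduction factor for convex strata is of exact order $(\log N)^4$, whereas product strata achieve at most a constant times $(\log N)^3$.

\subsection{European put under stochastic volatility}

Let the log-price $x$ and the volatility driver $y$ satisfy
\begin{equation*}
\mathrm dx_t=\bigl(r-\tfrac12\sigma(y_t)^2\bigr)\,\mathrm dt+\sigma(y_t)\bigl(\varrho\,\mathrm dW^1_t+\sqrt{1-\varrho^2}\,\mathrm dW^2_t\bigr),\qquad
\mathrm dy_t=-\alpha y_t\,\mathrm dt+\mathrm dW_t^1.
\end{equation*}
Assume that $\abs\varrho<1$, that $\sigma>0$ is smooth and bounded with bounded derivatives, and that $\sigma'(y_0)\neq0$.
With $k=0$ we have $\Gamma_{12}=\sqrt{1-\varrho^2}\,\sigma'(y)\partial_x$.
The put $G=e^{-r}(c-e^{x_1})^+$, with $c>0$, is Lipschitz in $x_1$, and $A_0\neq0$ whenever it ends in the money.
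This has positive probability, because $x_1$ is non-degenerate Gaussian given $W^1$.
The best variance-reduction factor is of exact order $(\log N/\log\log N)^2$, whereas product strata achieve at most a constant times $\log N$.

\subsection{Worst-of autocallable in the Wishart model}

Consider the three-asset contract of \citet[Section~4.2]{ac26} in the continuous-time model.
The covariance process $\Sigma$ has noise $\sqrt\Sigma\,\mathrm dW\,Q+Q^\top\mathrm dW^\top\sqrt\Sigma$ for a matrix Brownian motion $W$ and an invertible matrix $Q$.
The log-prices are driven by $W$ and by a positive multiple of $\sqrt\Sigma\,\mathrm dB$, where $B$ is an independent Brownian motion.
The drift parameter $\alpha=5$ exceeds the number of assets by at least one, so $\Sigma$ remains positive definite \citep{mayerhofer11}.
The coefficients are smooth on this open set, and the last assertion of Theorem~\ref{thm:lower} applies.

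No coefficient depends on the log-prices.
The bracket of a field attached to $W$ with the field attached to $B^a$ is therefore a shift of the log-prices, proportional to the derivative of the $a$th column of $\sqrt\Sigma$ along the first field.
At a given point, the choice $\mathrm dW=\sqrt\Sigma\,Q^{-1}$ moves $\Sigma$ in the direction $2\Sigma$, along which the derivative of $\sqrt\Sigma$ is $\sqrt\Sigma$.
The brackets thus span all shifts of the log-prices.

Consider the open region in which the worst performance is strictly below the call level at every date, and ends strictly below the protection level with a unique worst asset.
There the payoff is a positive multiple of the terminal price of that asset, so $A_t\neq0$.
The region has positive probability, since the log-prices at the observation dates are non-degenerate Gaussian given $W$.
By Corollary~\ref{cor:estimator}, no enhanced estimator with convex strata has a variance-reduction factor larger than $C(\log N/\log\log N)^2$.
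The payoff is discontinuous, and we do not claim that this order is attained for it.

\subsection{A continuously monitored maximum}

The logarithmic rates do not extend to all path-dependent payoffs.
Let $d=1$ and $G=\max_{t\leq1}W_t$.
The maximum over the grid $\{i/m:0\leq i\leq m\}$ differs from $G$ by at most $C\sqrt{\log m/m}$ in $L^2$.
Test the inequalities $W_{i/m}\geq t$ for the levels $t\in m^{-1/2}\mathbb Z\cap[0,\log m]$ in decreasing order, as in Step~4 of the proof of Theorem~\ref{thm:upper}.
This gives a tree with $O(m^{3/2}\log m)$ leaves, and hence $v_K(G)\leq K^{-2/3+o(1)}$.
For convex strata, the running maximum is thus asymptotically much easier than the arithmetic average of a geometric Brownian motion.

\section{Conclusion}\label{sec:conclusion}

We determined the exact order of the smallest variance that convex stratification can achieve for a non-degenerate Lipschitz payoff of a smooth diffusion.
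The order depends only on the first non-vanishing bracket.
It is strictly smaller than the variance of any product stratification by Gaussian factors, so optimising the factors alone does not exhaust the method.
It also shows that the gain over crude Monte Carlo is at most polylogarithmic in the sample size, even in combination with deterministic drifts and linear control variates.

The results are asymptotic, and the optimal trees are obtained by an existence argument: their strata are polyhedra whose probabilities are not explicit.
It remains open whether the same rate can be reached with explicit probabilities and fast conditional sampling.
Other open problems are the sharp constants and the exact order for a digital option with a fixed strike.
Finally, our lower bound does not cover non-convex strata, such as the quadratic shells of \citet{ghs00}, and it would be of interest to find the corresponding rate for strata bounded by quadrics.

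\end{document}
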